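\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hC}{\widehat{C}}

\title{Efficient Algorithms for Sparse Coding\\ Without a Planted Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Sparse coding} asks for a dictionary in which typical inputs have sparse approximate representations. The strong guarantees known for it assume that the inputs were generated from a planted dictionary with random coefficients. Images, for which the problem was posed, are not generated that way. We give a polynomial time algorithm that needs no generative model. Its main hypothesis on whitened data concerns one number that can be estimated from samples: the norm of the fourth cumulant should be within a constant factor of the least value that a sparse code allows. The algorithm then matches, up to any constant fraction of the energy, the reconstruction error of the best well-conditioned code whose active atoms can be detected by thresholding. It loses only constant factors in the number of atoms and in the sparsity, at every sparsity level. Previous guarantees of this kind lose factors that grow with the sparsity. As an application we consider $n$-pixel images of random occluding objects. A Hebbian rule that knows nothing of the geometry of the pixels learns, in polynomial time, a dictionary of $\widetilde O(n)$ atoms that codes these images with $\widetilde O(n^{1/4})$ coefficients and vanishing relative error. This matches curvelets up to logarithmic factors.
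\end{abstract}

\section{Introduction}

In \emph{sparse coding} we see samples of a random vector $y$, such as an image. We look for a dictionary $A$, whose columns are called atoms, and a code $x=x(y)$ with small energy
\begin{equation}\label{eq:energy}
\E\|y-Ax\|^2+\E\,S(x),
\end{equation}
where $S$ penalizes codes with many nonzero entries. Olshausen and Field~\cite{OF} proposed this objective as a model of learning in the visual cortex. They minimized it by a local rule and obtained oriented edge filters from whitened photographs.

Arora, Ge, Ma and Moitra~\cite{AGMM} proved that simple neural algorithms of this kind succeed when $y=A^*x^*$. They take $A^*$ to be incoherent, and $x^*$ to have a random support of size somewhat below $\sqrt n$ and independent values. Later work reached larger sparsity and weakened the assumptions on $x^*$, but the goal has almost always been to recover a planted $A^*$.

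\paragraph{Planted Dictionaries vs Good Dictionaries.}
An image has a sparse code because it is made of contours, and a short piece of a contour is nearly straight. No dictionary is planted in it. Position and orientation vary continuously, so very different dictionaries are equally good. The coefficients are also strongly dependent, since a few numbers may determine all the coefficients along a contour. For such data the meaningful question is the original one. Can we efficiently find a code that is about as small, sparse and accurate as the best one?

We answer this question under a condition on the data alone. A sparse code forces the fourth cumulant of $y$ to have a certain size. We show that if the cumulant is not much larger than it is forced to be, then a good code can be found.

Our starting point is the pairwise reweighting that~\cite{AGMM} use for initialization. There, reweighting by two samples isolates the atom they share. Without a model there may be no atom to isolate. We prove that reweighting still produces a useful \emph{gate}, that is, a threshold unit that fires on a noticeable fraction of the inputs on which some atom is needed. Principal component analysis of the residual, restricted to the inputs that open the gate, does the rest.

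\subsection{Recent Work}

Planted dictionaries can be recovered up to sparsity about $\sqrt n$ by the methods of~\cite{SWW,AGM,AGMM}. Nearly linear sparsity is reached by sum-of-squares and spectral methods~\cite{BKS,MSS,SS,NW}. Awasthi and Vijayaraghavan~\cite{AV} allow semirandom supports with random values. Recent analyses of sparse autoencoders~\cite{CSXWY} and of iterative refinement~\cite{CMNPT} also use planted models. Within their models these papers obtain more than we do, since they identify the dictionary.

Without assumptions the problem is NP-hard~\cite{Till}. Hazan and Ma~\cite{HM} give a non-generative treatment in which the dictionary is replaced by a convex decoding procedure. The closest result to ours is due to Bhaskara and Tai~\cite{BT}. For arbitrary data, their greedy algorithm competes with every $k$-sparse code with bounded coefficients, but it exceeds the size and sparsity of that code by factors that grow with $k$. We add a testable hypothesis, restrict the competitors to the kind of code that a feed-forward network can detect, and obtain factors independent of $k$ and $n$.

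For images with smooth edges, Cand\`es and Donoho~\cite{CD} built nearly optimal dictionaries by hand, and Donoho and Flesia~\cite{DF} proposed such constructions as an explanation of the experiments. Studies of the emergence of localized filters, such as~\cite{BG,LSG}, do not bound the quality of a learned code. We know of no earlier polynomial time algorithm that is proved to match these constructions from samples alone.

Several of our tools come from earlier work. Reweighting by samples is from~\cite{AGMM}, and products of more than two weights appear in~\cite{AV}. Atoms are added greedily in~\cite{BT}. Spectral truncation and Gaussian contraction of tensors are used in~\cite{MSS,SS}, and Hopkins and Steurer~\cite{HS} decompose tensors that have only constant correlation with an orthogonal one. The new ingredients are the reduction of sparse coding to finding gates, and an analysis of reweighting that uses no model for the coefficients.

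\subsection{Model, Notation and Results}

Fix $1\le k\le n$ and $K\ge10$, and put $q=k/n$. The input $y$ is a random vector in a real Hilbert space, which the reader may take to be $\mathbb R^n$. Our algorithms work in the span of their samples. Running time counts samples, inner products and arithmetic operations, and we treat eigendecomposition as a polynomial time operation. ``With high probability'' means with probability $1-O(1/n)$.

Write $r_a=\ip{a,y}$ and $\Sigma=\E[yy^T]$. The fourth cumulant of the randomly signed input $\pm y$ is the symmetric tensor
\[
C(a,b,c,d)=\E[r_ar_br_cr_d]-\E[r_ar_b]\E[r_cr_d]-\E[r_ar_c]\E[r_br_d]-\E[r_ar_d]\E[r_br_c].
\]

\paragraph{Our Model}
The distribution of $y$ is arbitrary, subject to the following conditions.
\begin{itemize}
\item[(M1)] It is whitened: $\Sigma\preceq qI$ and $\E\|y\|^2\le k$.
\item[(M2)] Its cumulant satisfies $\|C\|_F^2\le Knq^2$.
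\item[(M3)] $\E\|y\|^8\le n^8$. This is used only to estimate expectations.
\end{itemize}
The scaling in (M1) gives a $k$-sparse code coefficients of order one. To understand (M2), note that an atom that is active with probability $q$ has cumulant about $q$ in its own direction. So $n$ such atoms already contribute about $nq^2$ to $\|C\|_F^2$. Proposition~\ref{prop:compare}(a) makes this precise.

\begin{definition}\label{def:code}
A matrix is \emph{$K$-bounded} if it has at most $Kn$ columns, each of norm at most $1$, and its squared spectral norm is at most $K$. A \emph{threshold code of complexity $K$} consists of $K$-bounded matrices $A^*,B$ with equally many columns and a map $y\mapsto x^*$ such that
\[
\E\|x^*\|_4^4\le Kk\qquad\text{and}\qquad x^*_i=0\ \text{ whenever }\ |\ip{B_i,y}|<1/K .
\]
We write $\OPT_K$ for the infimum of $\E\|y-A^*x^*\|^2$ over such codes.
\end{definition}

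By Chebyshev's inequality such a code has expected sparsity at most $K^3k$. Its nonzero values may depend on $y$ in any way. Allowing extra randomness in $x^*$ changes nothing, since we may pass to $\E[x^*\mid y]$. The class contains the decoding rule of~\cite{AGMM}, thresholded frame expansions, and thresholded autoencoders with bounded weights. Up to a small error it contains \emph{every} $k$-sparse code in a bounded dictionary with a small restricted isometry constant. These facts are proved in Section~\ref{sec:compare}.

\paragraph{Main Theorems}
We say that an algorithm has \emph{overhead} $L$ if with high probability it outputs a dictionary $A$ of at most $Ln$ unit atoms and an efficient coding rule $y\mapsto x$ such that
\[
\E\|x\|_0\le Lk,\qquad \|x\|\le\|y\|,\qquad \E\|y-Ax\|^2\le \OPT_K+k/K .
\]
This is a bicriteria guarantee for~\eqref{eq:energy} with a hard constraint on the average sparsity. In Sections~\ref{sec:framework}--\ref{sec:analysis} we prove:

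\begin{theorem}\label{thm:main}
Assume (M1)--(M3) and $k\le n^{1-\gamma}$, where $0<\gamma\le1$. There is an algorithm with overhead $K^{O(1/\gamma)}$ and running time $K^{O(1/\gamma)}n^{O(1)}$. The implied constants are absolute.
\end{theorem}

The algorithm is made of thresholding, Hebbian averages, least squares and principal components; see Appendix~\ref{app:neural}. A variant removes the restriction on $k$, at the price of an exponent that depends on $K$.

\begin{theorem}\label{thm:all}
Assume (M1)--(M3). For every $1\le k\le n$ there is an algorithm with overhead $K^{O(1)}$ and running time $n^{K^{O(1)}}$.
\end{theorem}

Since (M1) and (M2) can be tested, the output also serves as a certificate. If its error is large, then the data has no good threshold code.

In Section~\ref{sec:images} we turn to \emph{dead leaves} images, in which random smooth convex objects occlude one another. They satisfy (M2) with $K$ polylogarithmic, so the fixed exponent in Theorem~\ref{thm:main} matters.

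\begin{theorem}\label{thm:images}
Let $y$ be a whitened dead leaves image whose scene covers $\Theta(n)$ pixels. In time $n^{O(1)}$, the algorithm of Theorem~\ref{thm:main} finds with high probability a code with $n\log^{O(1)}n$ atoms, expected sparsity $n^{1/4}\log^{O(1)}n$, and
\[
\E\|y-Ax\|^2\le \E\|y\|^2/\log n .
\]
\end{theorem}

The algorithm uses only inner products, so it does equally well if the pixels have been scrambled by an unknown orthogonal map. By Proposition~\ref{prop:compare}(a), no code with a polylogarithmically bounded dictionary and coefficient energy $\widetilde O(\E\|y\|^2)$ achieves this error with sparsity smaller by more than logarithmic factors.

All these bounds are asymptotic. The exponents in our proofs are large, and we have not tried to reduce them.

\section{Our Framework, and an Overview}\label{sec:framework}

If $q>K^{-40}$, then Theorems~\ref{thm:main} and~\ref{thm:all} are trivial. Project $y$ onto its top $\lfloor Kn\rfloor$ principal components, estimated from polynomially many samples. No code with at most $Kn$ atoms beats the exact projection, and the sparsity is at most $Kn\le K^{41}k$. In the proofs of these theorems we therefore assume and write
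\[
q\le K^{-40},\qquad \kappa=K^{-12}.
\]

Algorithm~\ref{alg:grow} grows a dictionary one atom at a time. Each atom $A_j$ has a gate, given by a unit vector $w_j$, and may be used only when $|\ip{w_j,y}|\ge\tau$. Candidate gates come from a source that we leave unspecified for now.

\begin{algorithm}[ht]
\caption{Growing a Gated Dictionary (parameters $\tau,\pi$)}\label{alg:grow}
\smallskip
\textbf{Initialize} $A$ to be empty.

\smallskip
\textbf{Repeat} until $\lceil10\pi^{-1}\log(n/\tau)\rceil$ successive candidates have been rejected:
\begin{itemize}
\item[] \textbf{Propose:} draw a candidate gate $w$ and a fresh set of samples.
\item[] \textbf{Decode:} for each sample $y$, let $x$ minimize $\|y-Ax\|^2+\|x\|^2$ subject to $x_j=0$ whenever $|\ip{w_j,y}|<\tau$. Put $e=y-Ax$.
\item[] \textbf{Update:} estimate $\Sigma_w=\E[\one\{|\ip{w,y}|\ge\tau\}\,ee^T]$. If the top eigenvalue is at least $4\tau^3q$, add a top unit eigenvector to $A$ with gate $w$. Otherwise reject $w$.
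\end{itemize}
\end{algorithm}

\subsection*{Covering by Gates}

The following property of the source is all that we need. It does not mention the current dictionary or the residual.

\begin{definition}\label{def:cover}
A family of events $(E_i)_{i\in I}$, each determined by $y$, is \emph{rich} if $|I|\ge\kappa n$, each $\Pr[E_i]\ge\kappa q$, and there is a $K$-bounded matrix $B$ such that $|\ip{B_i,y}|\ge1/K$ on $E_i$.

A random unit vector $w$ is \emph{$(\tau,\pi)$-covering} if for every rich family, with probability at least $\pi$ over $w$, some $i\in I$ satisfies
\[
\Pr_y\big[E_i\text{ and }|\ip{w,y}|\ge\tau\big]\ge\kappa^2\tau^2q .
\]
\end{definition}

\begin{theorem}\label{thm:framework}
Suppose the candidates are independent and $(\tau,\pi)$-covering, with $\tau\le\kappa^3$. Then Algorithm~\ref{alg:grow} has overhead $\tau^{-5}$, and uses $(n/\tau\pi)^{O(1)}$ candidates and additional time.
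\end{theorem}

The proof rests on the fact that a poor code leaves a rich family of events behind.

\begin{lemma}\label{lem:rich}
Let $e=e(y)$ satisfy $\|e\|\le\|y\|$ and $\ip{e,y}\ge\|e\|^2$. If $\E\|e\|^2>\OPT_K+k/K$, then there are a rich family $(E_i)$ and vectors $A^*_i$ of norm at most $1$ such that $|\ip{A^*_i,e}|\ge K^{-5}$ on $E_i$.
\end{lemma}

\begin{proof}
Take a threshold code whose error is below $\E\|e\|^2-k/K$. We have
\[
2\ip{e,A^*x^*}=2\ip{e,y}-2\ip{e,y-A^*x^*}\ge\|e\|^2-\|y-A^*x^*\|^2 ,
\]
and therefore
\begin{equation}\label{eq:corr}
\sum_i\E\big[|x^*_i|\,|\ip{A^*_i,e}|\big]\ge \frac{k}{2K}.
\end{equation}
Let $D_i$ be the event $|\ip{B_i,y}|\ge1/K$, and let $E_i$ be the part of $D_i$ on which $|\ip{A^*_i,e}|\ge K^{-5}$. By (M1), $\Pr[D_i]\le K^2q$, so $\sum_i\Pr[D_i]\le K^3k$. H\"older's inequality gives $\E\|x^*\|_1\le(Kk)^{1/4}(K^3k)^{3/4}\le K^3k$. Hence the complements of the $E_i$ contribute at most $k/K^2\le k/(4K)$ to~\eqref{eq:corr}.

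Since $\sum_i\E\ip{A^*_i,e}^2\le Kk$, H\"older's inequality with exponents $4,2,4$ gives
\[
\frac{k}{4K}\le(Kk)^{1/4}(Kk)^{1/2}\Big(\sum_i\Pr[E_i]\Big)^{1/4}.
\]
Thus $\sum_i\Pr[E_i]\ge k/(256K^7)\ge2K^{-10}k$. The indices with $\Pr[E_i]<K^{-11}q$ contribute at most $K^{-10}k$ to this sum. Every other index contributes at most $K^2q$, so there are at least $K^{-12}n$ others. They form the rich family.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:framework}]
By Appendix~\ref{app:samples} we may assume that every $\Sigma_w$ is estimated to within $\tau^3q$ in spectral norm. Comparing the code $x$ with $0$ shows that $\|e\|^2+\|x\|^2\le\|y\|^2$. First-order optimality gives $\ip{e,Ax}=\|x\|^2$, so $\ip{e,y}\ge\|e\|^2$.

The potential $\E[\|e\|^2+\|x\|^2]$ is at most $k$ initially. Suppose an atom $z$ is added with gate $w$. Giving it the coefficient $\ip{z,e}/2$ whenever the gate is open lowers the potential by $z^T\Sigma_wz/2\ge\tau^3q$. So at most $n/\tau^3$ atoms are added. Each gate is open with probability at most $q/\tau^2$, and the expected sparsity is at most $k/\tau^5$.

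Now suppose the current error exceeds $\OPT_K+k/K$, and take the family from Lemma~\ref{lem:rich}. With probability at least $\pi$ the next candidate satisfies, for some $i$,
\[
\|\Sigma_w\|\ge {A^*_i}^T\Sigma_wA^*_i\ge K^{-10}\kappa^2\tau^2q\ge5\tau^3q ,
\]
and is accepted. The algorithm therefore stops in this state with probability at most $(\tau/n)^{10}$. A union bound over the at most $n/\tau^3+1$ states finishes the proof.
\end{proof}

\subsection*{An Overview of Applying the Framework}

The residual is a complicated nonlinear function of $y$, and we know nothing about its cumulant. Definition~\ref{def:cover} avoids this difficulty by asking for gates that work for all rich families at once. We can then build gates from $y$ alone.

To do so we contract the cumulant against a few samples, which we call \emph{keys}. Suppose all the keys fall in the same event $E_i$. We cannot describe the result for any particular keys. But it is multilinear in them, so we can describe its average: each key is replaced by a signed centroid of $E_i$. A fourth moment is positive, and this makes the average correlate with the centroid.

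It remains to show that this correlation is not drowned by the norm of the result. Here (M2) is used twice. It bounds the total energy produced by all tuples of keys. It also shows that different events use mostly different tuples, so that each event receives only its share of that energy.

\section{A Hebbian Rule with Provable Guarantees}\label{sec:rule}

Let $\hC$ be the cumulant computed from an initial batch of $n^{18}$ samples. By Appendix~\ref{app:samples} we may assume $\|\hC-C\|_F\le q^2$, and we regard $\hC$ as fixed from now on. In particular $\|\hC\|_F^2\le2Knq^2$.

We first discard the few directions that carry too much of the cumulant. Define $Q\succeq0$ by $w^TQw=\|\hC(w,\cdot,\cdot,\cdot)\|_F^2$. Let $\Pi$ project onto the eigenspaces of $Q$ with eigenvalue at most $\kappa^{-3}q^2$. The trace of $Q$ is $\|\hC\|_F^2$, so
\begin{equation}\label{eq:Pi}
\|\hC(\Pi w,\cdot,\cdot,\cdot)\|_F^2\le\kappa^{-3}q^2\|w\|^2,\qquad \mathrm{rank}(I-\Pi)\le2K\kappa^3n .
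\end{equation}
For vectors $u,v$ define the symmetric matrix
\[
M_{u,v}=\Pi\,\hC(\Pi u,\Pi v,\cdot,\cdot)\,\Pi .
\]
Apart from $\Pi$, this is the reweighted covariance $\E[\ip{u,y}\ip{v,y}yy^T]$ of~\cite{AGMM} with its Gaussian part subtracted.

\begin{algorithm}[ht]
\caption{Gates by Repeated Reweighting}\label{alg:gate}
\smallskip
\textbf{Set} $J=2\ell+1$, where $\ell\ge1$ is the least integer with $nq^{2\ell+1}\le1$.

\smallskip
\textbf{Draw} fresh samples $u_1,\dots,u_J$.

\smallskip
\textbf{Compute} $h=M_{u_1,u_2}M_{u_3,u_4}\cdots M_{u_{J-2},u_{J-1}}\Pi u_J$.

\smallskip
\textbf{Output} $w=h/\|h\|$, or any unit vector if $h=0$.
\smallskip
\end{algorithm}

\begin{theorem}\label{thm:gate}
The output of Algorithm~\ref{alg:gate} is $(\tau,\tau^2n^{-4})$-covering, where $\tau=\kappa^{5J}$.
\end{theorem}

If $k\le n^{1-\gamma}$ then $J\le3+1/\gamma$. So Theorems~\ref{thm:framework} and~\ref{thm:gate} together prove Theorem~\ref{thm:main}.

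The first step is to attach a direction to each event. Fix a rich family, and put
\[
\varphi_i(y)=\frac{\kappa q}{\Pr[E_i]}\,\one_{E_i}\,\mathrm{sgn}\ip{B_i,y},\qquad
f_i=\frac{\E[\varphi_i(y)\,y]}{\kappa q},\qquad g_i=\Pi f_i .
\]
Then $|\varphi_i|\le\one_{E_i}$ and $\E|\varphi_i|=\kappa q$. The centroids $g_i$ play the role that planted atoms play in earlier work.

\begin{lemma}\label{lem:centroid}
There is a set $I'$ of at least $\kappa n/2$ indices such that the following hold for each $i\in I'$.
\begin{itemize}
\item[(a)] $1/(2K)\le\|g_i\|\le\kappa^{-1/2}$.
\item[(b)] $M_{g_i,g_i}\succeq-\kappa^2qI$ and $g_i^TM_{g_i,g_i}g_i\ge\kappa^2q\|g_i\|^2$.
\item[(c)] If $w$ is a unit vector in the range of $\Pi$ and $|\ip{w,g_i}|\ge2\tau$, then $\Pr[E_i\text{ and }|r_w|\ge\tau]\ge\kappa^2\tau^2q$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By construction $\ip{f_i,B_i}\ge1/K$. For a unit vector $w$, Cauchy--Schwarz gives $\E[\varphi_ir_w]\le\sqrt{\kappa q\cdot q}$, so $\|f_i\|\le\kappa^{-1/2}$. By~\eqref{eq:Pi}, $\sum_i\|(I-\Pi)B_i\|^2\le2K^2\kappa^3n$. Hence at most $8K^4\kappa^2n\le\kappa n/2$ indices have $\|(I-\Pi)B_i\|^2>\kappa/(4K^2)$. Let $I'$ consist of the other indices in $I$. For these, $\ip{g_i,B_i}\ge1/K-1/(2K)$.

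(b) Write $g=g_i$. The matrix $\hC(g,g,\cdot,\cdot)$ differs from $\E[r_g^2yy^T]\succeq0$ by three covariance terms and the estimation error. Their total spectral norm is at most $4q^2\|g\|^2\le4q^2/\kappa\le\kappa^2q$. This proves the first claim. By H\"older's inequality,
\[
\kappa q\|g\|^2=\E[\varphi_ir_g]\le(\kappa q)^{3/4}(\E r_g^4)^{1/4}.
\]
So $\E r_g^4\ge\kappa q\|g\|^8\ge2\kappa^2q\|g\|^2$, because $(2K)^{-6}\ge2\kappa$. Subtracting $\kappa^2q\|g\|^2$ proves the second claim.

(c) Since $\ip{w,g_i}=\ip{w,f_i}$, we have $\E|\varphi_ir_w|\ge2\tau\kappa q$. The inputs with $|r_w|<\tau$ contribute at most $\tau\kappa q$. By Cauchy--Schwarz, the others contribute at most $(q\,\Pr[E_i\text{ and }|r_w|\ge\tau])^{1/2}$.
\end{proof}

We complete the proof of Theorem~\ref{thm:gate} in Section~\ref{sec:analysis}.

\subsection{Further Applications}

\subsubsection{Every Sparsity Level}

Replacing the keys by Gaussian noise, as in~\cite{MSS,SS,HS}, gives a source whose threshold does not depend on $\gamma$.

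\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $V$ be the span of the initial batch, with orthonormal basis $v_1,\dots,v_d$, where $d\le n^{18}$. For $X\in V\otimes V$ put
\[
M(X)=\sum_{a,b}X_{ab}M_{ab},\qquad M_{ab}=\Pi\,\hC(v_a,v_b,\cdot,\cdot)\,\Pi .
\]
These matrices are supported on $V$. Draw $X$ standard Gaussian, and let $w$ be a uniformly random one of the top $\lfloor\kappa^{-11}\rfloor$ eigenvectors of $M(X)$, or of all of them if there are fewer. We claim that $w$ is $(\kappa^{10},n^{-K^{O(1)}})$-covering. Theorem~\ref{thm:framework} then finishes the proof.

Fix one $i\in I'$, and put $g=g_i/\|g_i\|$ and $N=M_{g,g}$. Lemma~\ref{lem:centroid} and~\eqref{eq:Pi} give $g^TNg\ge\kappa^3q$ and $\|N\|_F\le\sigma$, where $\sigma=\kappa^{-2}q$. Also $N=M(X_0)$, where $X_0$ is the projection of $g\otimes g$ onto $V\otimes V$.

By~\eqref{eq:Pi}, $\sum_{a,b}M_{ab}^2\preceq\sigma^2I$. For a Gaussian series of symmetric $d\times d$ matrices with this property, $\Pr[\|M(X)\|\ge s]\le2d\,e^{-s^2/2\sigma^2}$~\cite[Theorem 4.1]{Tropp}. So for some $t=O(\kappa^{-5}\sqrt{\log n})$ the symmetric set $\{X:\|M(X)\|\le t\kappa^3q/4\}$ has Gaussian measure at least $1/2$. Translating a symmetric set by a vector of length at most $t$ multiplies its measure by at least $e^{-t^2/2}$. Hence with probability $n^{-K^{O(1)}}$,
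\[
\|M(X)/t-N\|\le\kappa^3q/4 .
\]

In that case $M(X)/t$ has norm at most $2\sigma$, and its quadratic form at $g$ is at least $3\kappa^3q/4$. So $g$ has squared norm at least $\kappa^5/8$ on the eigenvectors with eigenvalue above $\kappa^3q/2$. By Weyl's inequality and the bound on $\|N\|_F$, there are at most $16\kappa^{-10}\le\kappa^{-11}$ of these. They lie in the range of $\Pi$, and one of them satisfies $|\ip{w,g_i}|\ge(\kappa^{16}/8)^{1/2}/(2K)\ge2\kappa^{10}$. Now apply Lemma~\ref{lem:centroid}(c).
\end{proof}

\subsubsection{Comparison with Other Codes}\label{sec:compare}

Let $B$ be $K$-bounded. The Gram matrix of the tensor powers $B_i^{\otimes s}$ is an entrywise power of $B^TB$. By Schur's inequality its norm is at most $K$. Therefore (M2) implies
\begin{equation}\label{eq:bessel}
\sum_iC(B_i,B_i,B_i,B_i)^2\le K^2nq^2,\qquad \sum_{i,j}C(B_i,B_i,B_j,B_j)^2\le K^3nq^2 .
\end{equation}
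By the first inequality and Cauchy--Schwarz,
\begin{equation}\label{eq:four}
\sum_i\E\ip{B_i,y}^4\le K^{3/2}k+3Knq^2\le K^2k .
\end{equation}
So any thresholding rule with $|x^*_i|\le|\ip{B_i,y}|$ meets the moment condition of Definition~\ref{def:code} at complexity $K^2$.

Call $\E\|y\|^2-\E\|y-Ax\|^2$ the energy \emph{explained} by a code.

\begin{proposition}\label{prop:compare}
Assume (M1) and (M2). Let $A$ be $K$-bounded and let $x$ be any code.
\begin{itemize}
\item[(a)] If $\E\|x\|^2\le Kk$ and $x$ explains energy at least $k/K$, then $\E\|x\|_0\ge k/(16K^8)$.
\item[(b)] If in addition $\E\|x\|_0\le Kk$, then a threshold code of complexity $K^3$ explains energy at least $k/(16K^4)$.
\item[(c)] Suppose instead that $x$ is always $k$-sparse, and that $(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$ for all $k$-sparse $z$, where $\delta<1$. Then $\OPT_{K^2}\le\E\|y-Ax\|^2+(2\delta+K^{-4})k$.
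\end{itemize}
\end{proposition}

\begin{proof}
Put $r=A^Ty$. In (a) and (b) we have $\E\ip{x,r}\ge k/(2K)$.

(a) By H\"older's inequality and~\eqref{eq:four}, $\E\ip{x,r}\le(\E\|x\|_0)^{1/4}(Kk)^{1/2}(K^2k)^{1/4}$.

(b) Let $r'$ keep the entries of $r$ of magnitude at least $K^{-3}$. Since $\E\|x\|_1\le Kk$, we have $\E\ip{x,r'}\ge k/(4K)$, and so $\E\|r'\|^2\ge k/(16K^3)$. The threshold code $r'/K$ explains at least $\E\|r'\|^2/K$.

(c) Fix $y$, let $S$ be the support of $x$, and put $G=\|y\|^2-\|y-Ax\|^2$. Then $G\le\|r_S\|^2/(1-\delta)$. Let $x'$ keep the entries of $r_S$ of magnitude at least $K^{-2}$. This is a threshold code, and
\[
\|y\|^2-\|y-Ax'\|^2\ge(1-\delta)\|x'\|^2\ge(1-\delta)^2G-kK^{-4}\ge G-2\delta\|y\|^2-kK^{-4}.\qedhere
\]
\end{proof}

By (b), our algorithms run with parameter $K^6$ explain a $K^{-O(1)}$ fraction of the energy whenever any bounded sparse code does, whether or not it is a threshold code.

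\subsubsection{Planted Models}

Let $y=A^*x^*$, where $A^*$ has $O(n)$ unit columns and $\|A^*\|=O(1)$. The cumulant of $y$ then has norm at most a constant times that of $x^*$.

In the setting of~\cite{AGMM}, with independent centered values given the support, the cumulant of $x^*$ has $O(n)$ entries of size $O(q)$ and $O(n^2)$ entries of size $O(q^2)$. The other entries vanish. After rescaling by a constant, (M1) and (M2) hold with $K=O(1)$ for all $k\le\sqrt n$.

Suppose instead that the $x^*_i$ are bounded, centered, $4$-wise independent, and nonzero with probability $O(q)$. The cumulant of $x^*$ is now diagonal, so (M2) holds for every $k$. Take $B=A^*$ and erase $x^*_i$ when $|\ip{A^*_i,y}|<1/K$. The expected square erased from coordinate $i$ is at most
\[
4K^{-2}\Pr[x^*_i\ne0]+K^2\,\E\big[(x^*_i)^2(\ip{A^*_i,y}-x^*_i)^2\big]=O(qK^{-2}+K^2q^2).
\]
Thus $\OPT_K=O(K^{-2}+K^2q)\,k$ for all large $K$, with no incoherence assumption.

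\section{Analysis of the Hebbian Rule}\label{sec:analysis}

Fix a rich family and the set $I'$ from Lemma~\ref{lem:centroid}. Define the following functions of the keys:
\[
\Phi_i=\prod_{s=1}^J\varphi_i(u_s),\qquad W=\sum_{i\in I'}|\Phi_i|,\qquad Z=\max_{i\in I'}|\ip{h,g_i}| .
\]
Thus $W$ is a weighted count of the events that contain all the keys. We will bound $\E[ZW]$ from below, and $\E\|h\|^2$ and $\E W^2$ from above. The powers of $n$ and $q$ in these three bounds match exactly.

\subsection{Making Progress}

\begin{lemma}\label{lem:signal}
$\E[ZW]\ge\kappa^{3J}nq^{J+\ell}$.
\end{lemma}

\begin{proof}
The vector $h$ is linear in each key, and the keys are independent. Hence
\[
\E[\Phi_i\,h]=(\kappa q)^J\,M_{g_i,g_i}^\ell\,g_i .
\]
Put $\lambda=\kappa^2q$. For $t\ge-\lambda$ we have $t^\ell\ge\lambda^\ell+\ell\lambda^{\ell-1}(t-\lambda)$. For $t\ge0$ this is convexity. For $-\lambda\le t<0$ it follows from $t^\ell\ge\lambda^{\ell-1}t\ge\ell\lambda^{\ell-1}t$.

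Apply this inequality to the spectrum of $M_{g_i,g_i}$. Lemma~\ref{lem:centroid}(a),(b) gives
\[
g_i^TM_{g_i,g_i}^\ell g_i\ge\lambda^\ell\|g_i\|^2\ge\kappa^Jq^\ell .
\]
Therefore $\E[ZW]\ge\sum_{i\in I'}\E[\Phi_i\ip{h,g_i}]\ge(\kappa n/2)\,\kappa^{2J}q^{J+\ell}$.
\end{proof}

\subsection{Controlling Interference}

\begin{lemma}\label{lem:norm}
$\E\|h\|^2\le\kappa^{-2J}nq^{J+2\ell}$.
\end{lemma}

\begin{proof}
For independent samples $u,v$, the second moment matrix of $\Pi u\otimes\Pi v$ is at most $q^2I$. So for a fixed vector $z$, equation~\eqref{eq:Pi} gives
\[
\E\|M_{u,v}z\|^2\le q^2\|\hC(\Pi z,\cdot,\cdot,\cdot)\|_F^2\le\kappa^{-3}q^4\|z\|^2 .
\]
Apply this $\ell$ times, starting from $\E\|u_J\|^2\le nq$. The result is $\kappa^{-3\ell}nq^{4\ell+1}$, and $4\ell+1=J+2\ell$.
\end{proof}

\begin{lemma}\label{lem:overlap}
$\E W^2\le\kappa^{-J}nq^J$.
\end{lemma}

\begin{proof}
Put $p_{ij}=\E|\varphi_i\varphi_j|$ and $c_{ij}=|C(B_i,B_i,B_j,B_j)|$. Then $\E W^2=\sum_{i,j}p_{ij}^J$. We have $p_{ij}\le q$, and also
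\[
p_{ij}\le K^4\,\E\big[\ip{B_i,y}^2\ip{B_j,y}^2\big]\le K^4(c_{ij}+3q^2).
\]
By~\eqref{eq:bessel}, the pairs with $c_{ij}\ge3q^2$ contribute at most
\[
q^{J-2}\cdot4K^8\sum_{i,j}c_{ij}^2\le4K^{11}nq^J .
\]
The other pairs contribute at most $(Kn)^2(6K^4q^2)^J\le K^2(6K^4)^Jnq^J$, because $nq^J\le1$. The sum of the two bounds is at most $K^{12J}nq^J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gate}}

Let $\mathcal G$ be the event $Z>2\tau\|h\|$. On $\mathcal G$ we have $h\neq0$, and Lemma~\ref{lem:centroid}(c) shows that $w$ meets the requirement of Definition~\ref{def:cover}. It remains to bound $\Pr[\mathcal G]$.

By Cauchy--Schwarz and Lemmas~\ref{lem:norm} and~\ref{lem:overlap},
\[
\E[ZW\one_{\mathcal G^c}]\le2\tau\,(\E\|h\|^2\,\E W^2)^{1/2}\le2\kappa^{7J/2}nq^{J+\ell}.
\]
This is at most half the bound in Lemma~\ref{lem:signal}. Also $ZW\le\kappa^{-1/2}\|h\|\cdot Kn\le\kappa^{-1}n\|h\|$ always. Hence
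\[
\tfrac12\kappa^{3J}nq^{J+\ell}\le\E[ZW\one_{\mathcal G}]\le\kappa^{-1}n\,\big(\kappa^{-2J}nq^{J+2\ell}\,\Pr[\mathcal G]\big)^{1/2}.
\]
It follows that $\Pr[\mathcal G]\ge\frac14\kappa^{8J+2}q^J/n\ge\tau^2q^J/n$. Finally $q^J\ge n^{-3}$, by $q\ge1/n$ and the minimality of $\ell$. \qed

\section{Images}\label{sec:images}

The dead leaves model goes back to Matheron and reproduces many statistics of photographs~\cite{LMH}. We use a version with a bounded number of objects seen at high resolution. Fix an integer $c_0\ge4$. In this section and Appendix~\ref{app:edges}, implied constants may depend on $c_0$. Let $k$ be a large integer and put $n=k^4$, so that $q=k^{-3}$.

Write $\nu(t)=(\cos t,\sin t)$. A \emph{shape} is a smooth convex body $\Omega$ containing the origin. If $\Gamma(t)$ is its boundary point with outer normal $\nu(t)$, then $\Gamma'(t)=\rho(t)\nu'(t)$, where $\rho$ is the radius of curvature. We require that $\rho\ge1/c_0$, and that $\rho$ and its first five derivatives are bounded by $c_0$.

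A \emph{leaf} is a set $p+r\Omega$ together with a gray level. The position $p$ is uniform in $[0,c_0k^2]^2$, the size $r$ is uniform in $[k^2,2k^2]$, and the gray level is uniform in $[-1,1]$. The shape has any distribution under which the boundaries of two leaves almost surely meet in at most $c_0$ points. Discs and ellipses are examples. All these choices are independent.

To make an image $f$, choose a number of leaves uniformly from $\{1,\dots,c_0\}$ and paint them one over another on a zero background. As in~\cite{OF}, we then whiten and low-pass filter. The input $y\in L^2(\mathbb R^2)$ is given by
\[
\widehat y(\xi)=c\,k^{-1/2}|\xi|^{3/2}\widehat f(\xi)\,\one\{|\xi|\le1\},
\]
where $c$ is a small constant. Such a function is determined by its values at the pixels $\mathbb Z^2$, and sampling at the pixels preserves inner products. The leaves cover $\Theta(n)$ pixels.

\begin{proposition}\label{prop:images}
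Dead leaves images have the following properties.
\begin{itemize}
\item[(a)] $\Sigma\preceq qI$, $\|y\|^2\le k$ almost surely, and $\E\|y\|^2=\Omega(k)$.
\item[(b)] For independent images, $\E\ip{y,y'}^4=O(nq^2\log^5n)$.
\item[(c)] Let $1\le D\le k$ and $\eta>0$. There is a matrix $B$ with $O(D^2n)$ columns and $\|B\|\le1$ with the following property. If $x$ keeps the entries of $B^Ty$ of magnitude at least $\eta$, then $\|y-Bx\|^2=O(k/D+\eta^2D^4k)$ almost surely.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:edges}. Part (c) is a simple form of the curvelet construction~\cite{CD}. Part (b) is the main point. Two contours have a large inner product only where they are nearly tangent, and the randomness of $p$ and $r$ makes long tangencies rare.

\begin{proof}[Proof of Theorem~\ref{thm:images}]
Part (a) gives (M1) and (M3). We have $\|\E y^{\otimes4}\|_F^2=\E\ip{y,y'}^4$ and $\|\Sigma\|_F^2\le qk=k^{-2}$. Since $nq^2=k^{-2}$, part (b) gives
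\[
\|C\|_F\le\|\E y^{\otimes4}\|_F+3\|\Sigma\|_F^2=O\big((nq^2\log^5n)^{1/2}\big).
\]
So (M2) holds with $K=\log^6n$ for large $n$. Take $D=\log^2n$ and $\eta=1/K$ in part (c). By~\eqref{eq:four} the resulting code has complexity $K^2$, so $\OPT_{K^2}=O(k/\log^2n)$. Apply Theorem~\ref{thm:main} with parameter $K^2$ and $\gamma=3/4$, and use $\E\|y\|^2=\Omega(k)$.
\end{proof}

\section*{Conclusions}

A planted dictionary is not needed for provable sparse coding, and several questions follow. Our additive guarantee is against threshold codes. Against arbitrary sparse codes we explain only a fraction of the energy, and we do not know whether (M2) allows more. Can the overhead be made polynomial in $K$ at every sparsity while the running time keeps a fixed exponent? Does alternating minimization itself succeed under (M2)? It would also be informative to measure $\|C\|_F$ on photographs and on the activations of trained networks.

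\appendix

\section{Analysis of Dead Leaves Images}\label{app:edges}

We write $a\lesssim b$ for $a=O(b)$, and use polar coordinates $\xi=s\nu(\theta)$ with $s\le1$. The support function of a shape is $H(\xi)=\xi\cdot\Gamma(\theta)$. It satisfies $\nabla H(\xi)=\Gamma(\theta)$.

\subsection{Reduction to a Single Edge}

For a leaf and an arc $I$ of normal directions, define the \emph{edge} $Y$ by
\begin{equation}\label{eq:edge}
\widehat Y(\xi)=ik^{-1/2}s^{1/2}r\,e^{-ip\cdot\xi}\int_I\cos(t-\theta)\,\rho(t)\,e^{-ir\xi\cdot\Gamma(t)}\,dt .
\end{equation}
A \emph{random edge} uses a random leaf and an independent arc. With probability $1/2$ the arc is the whole circle, and otherwise its endpoints are independent and uniform.

\begin{lemma}\label{lem:reduce}
We can write $y=\sum_j\beta_jY_j$, with $O(1)$ edges $Y_j$ on the leaves of the image and $|\beta_j|\lesssim c$. Moreover $\E\sum_j\Psi(Y_j)\lesssim\E\Psi(Y)$ for every nonnegative function $\Psi$, where $Y$ is a random edge.
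\end{lemma}

\begin{proof}
The gradient of $f$ is a vector measure on the boundaries of the leaves. At $p+r\Gamma(t)$ it equals $-a(t)\nu(t)\,r\rho(t)\,dt$, where $a(t)\in[-2,2]$ is the jump of $f$. The function $a$ changes only where another boundary is met.

Choose an independent uniform angle $t_0$. Then $a$ is a bounded combination of the constant function and the indicators of the arcs $[t_0,t]$, where $t$ runs over the $O(1)$ meeting points. The identity $\widehat f=-i|\xi|^{-2}\xi\cdot\widehat{\nabla f}$ now gives the decomposition.

Two boundaries meet at parameters $(t,t')$ exactly when $p'=p+r\Gamma(t)-r'\widetilde\Gamma(t')$, where $p',r',\widetilde\Gamma$ describe the second leaf. The map $(t,t')\mapsto p'$ has Jacobian $O(k^4)$, and $p'$ has density $O(k^{-4})$. By the area formula, conditioned on the first leaf and $t_0$, the meeting parameters $t$ have bounded intensity on the circle. This proves the second claim.
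\end{proof}

\begin{lemma}\label{lem:phase}
Every edge is a sum $Y=Y^0+Y^1$, where $|\widehat{Y^1}|\lesssim\sqrt k$, $\|Y^1\|\lesssim1$, and
\[
\widehat{Y^0}(\xi)=e^{-ip\cdot\xi}\big(U(\xi)+\overline{U(-\xi)}\big),\qquad
U(\xi)=ie^{i\pi/4}\sqrt{2\pi r\rho(\theta)/k}\;\one_I(\theta)\,e^{-irH(\xi)} .
\]
\end{lemma}

\begin{proof}
Put $\Lambda=rs$ and $\psi(t)=\nu(\theta)\cdot\Gamma(t)$. Since $\psi'(t)=-\rho(t)\sin(t-\theta)$, the critical points are $t_+=\theta$ and $t_-=\theta+\pi$. We claim that the integral in~\eqref{eq:edge} is the sum, over the critical points in $I$, of
\[
\pm\sqrt{2\pi\rho(t_\pm)/\Lambda}\;e^{-i\Lambda\psi(t_\pm)\pm i\pi/4},
\]
with an error of order
\[
\Lambda^{-1/2}\sum_{t\in\partial I}\big(1+\Lambda^{1/2}|\sin(t-\theta)|\big)^{-1}.
\]
Here the whole circle is regarded as the arc $[0,2\pi]$.

For $\Lambda\le1$ the claim is trivial. For $\Lambda>1$, cut the circle at $\theta\pm\pi/2$, and on each half substitute $\psi(t)-\psi(t_\pm)=\mp u^2$. Write the new amplitude as $b(0)+ub_1(u)$. Integration by parts shows that the second term contributes $O(1/\Lambda)$. The first term is an incomplete Fresnel integral, and $|\int_u^\infty e^{i\Lambda v^2}dv|\lesssim\Lambda^{-1/2}(1+\Lambda^{1/2}u)^{-1}$ for $u\ge0$. Thus the cuts contribute $O(1/\Lambda)$, and the endpoints contribute the stated error. That error dominates $1/\Lambda$, so the claim follows.

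Multiplying by the prefactor in~\eqref{eq:edge} gives $Y^0$, together with
\[
|\widehat{Y^1}|\lesssim\sqrt k\sum_{t\in\partial I}\big(1+k\sqrt s\,|\sin(t-\theta)|\big)^{-1}.
\]
Hence $\|Y^1\|^2\lesssim\int_0^1k\,(k\sqrt s)^{-1}s\,ds\lesssim1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:images}(a)}

Both $\widehat Y$ and $\widehat{Y^0}$ equal $e^{-ip\cdot\xi}$ times a function that is $O(\sqrt k)$ and does not depend on $p$. So $\|Y\|^2,\|Y^0\|^2\lesssim k$. Since $p$ has density $O(k^{-4})$, Plancherel's theorem in $p$ gives
\begin{equation}\label{eq:planch}
\E\ip{w,Y}^2+\E\ip{w,Y^0}^2\lesssim k^{-4}\cdot k\,\|w\|^2=q\|w\|^2 .
\end{equation}
By Lemma~\ref{lem:reduce}, the two upper bounds hold when $c$ is small.

With constant probability the image is a single leaf whose gray level exceeds $1/2$. Its edge has $\int|U|^2\gtrsim k$. The cross term $U(\xi)U(-\xi)$ has phase $rs$ times a width of the shape, so integration in $s$ bounds its integral by $O(k/r)$. Thus $\|Y\|^2\gtrsim k$, which proves the lower bound. \qed

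\subsection{Proof of Proposition~\ref{prop:images}(b)}

Let $\theta_1,\theta_2,\theta_3$ be angles whose largest and smallest pairwise distances on the circle are $\alpha$ and $\beta$.

\begin{lemma}\label{lem:det}
The matrix with rows $\big(\nu(\theta_a),H(\nu(\theta_a))\big)$, $a=1,2,3$, has determinant of magnitude $\Omega(\alpha^2\beta)$.
\end{lemma}

\begin{proof}
Write $\nu_a=\nu(\theta_a)$. The determinant is $\sum_a\lambda_aH(\nu_a)$, where the cofactors satisfy $\sum_a\lambda_a\nu_a=0$. After an overall change of sign, at least two of the $\lambda_a$ are nonnegative. Subadditivity then shows that $\sum_a\lambda_aG(\nu_a)\ge0$ for every support function $G$.

Both $|\xi|$ and $H(\xi)-|\xi|/c_0$ are support functions, the latter because $\rho\ge1/c_0$. Hence $\sum_a\lambda_aH(\nu_a)\ge c_0^{-1}\sum_a\lambda_a\ge0$. Finally, $\sum_a\lambda_a$ is twice the area of the triangle $\nu_1\nu_2\nu_3$. This equals half the product of its side lengths.
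\end{proof}

By two applications of Lemma~\ref{lem:reduce}, it suffices to bound $\E\ip{Y,Y'}^4$ for independent random edges. Write
\[
\ip{Y,Y'}=\ip{Y^0,Y'^0}+\ip{Y^1,Y'}+\ip{Y^0,Y'^1}.
\]
Each of the last two terms is $O(\sqrt k)$, and has second moment $O(q)$ by~\eqref{eq:planch}. Their fourth moments are therefore $O(qk)=O(nq^2)$.

For the first term, condition on everything except $p$ and $r$. Integrate in $s$, using $|\int_0^1e^{-isv}s\,ds|\lesssim(1+|v|)^{-1}$. After substituting $-\xi$ for $\xi$ where necessary, this bounds $|\ip{Y^0,Y'^0}|$ by a constant times a sum of four expressions of the form
\[
T=k\int_0^{2\pi}\frac{d\theta}{1+|\Delta(\theta)|},\qquad \Delta(\theta)=p\cdot\nu(\theta)+rH(\nu(\theta))+\Delta_0(\theta).
\]
Here $\Delta_0=O(k^2)$ depends only on $Y'$.

Expand $T^4$ as an integral over four angles. By symmetry, at the cost of a constant factor, we may assume that the largest pairwise distance $\alpha$ is attained among the first three. We bound the fourth factor by $1$. Integrating over the fourth angle then gives a factor $O(\alpha)$.

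The pair $(p,r)$ has density $O(k^{-6})$. Change variables to $(\Delta(\theta_1),\Delta(\theta_2),\Delta(\theta_3))$, each of which is $O(k^2)$. Lemma~\ref{lem:det} gives
\[
\E\prod_{a=1}^3\frac1{1+|\Delta(\theta_a)|}\lesssim\frac{k^{-6}\log^3k}{\alpha^2\beta}.
\]
The triples with $\beta\le k^{-6}$ have measure $O(k^{-6})$, and for them we bound the product by $1$. The remaining triples fall into $O(\log^2k)$ dyadic ranges of $(\alpha,\beta)$. Each range has measure $O(\alpha\beta)$, and so contributes $O(k^{-6}\log^3k)$. Altogether $\E T^4\lesssim k^{-2}\log^5k$, and $k^{-2}=nq^2$. \qed

\subsection{Proof of Proposition~\ref{prop:images}(c)}

Let $V_t$ be the wedge of frequencies with $|\theta-t|\le\pi/(2k)$.

\begin{lemma}\label{lem:local}
The function with Fourier transform $\one_{V_t}e^{-ip\cdot\xi}U$ has energy $O(1/D)$ outside the box centered at $p+r\Gamma(t)$ with half-sides $D$ along $\nu(t)$ and $Dk$ along $\nu'(t)$.
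\end{lemma}

\begin{proof}
Rotate so that $t=0$, and translate the center of the box to the origin. Replacing $\rho(\theta)$ by $\rho(0)$ changes the function by $O(1/k)$ in norm.

Rescale unitarily by $\xi=(\zeta_1,\zeta_2/k)$. The box becomes $[-D,D]^2$. The transform becomes a bounded multiple of $F=\one_Se^{-i\Theta}$, where $S$ is a union of at most two convex sets of diameter $O(1)$ and $\Theta=r(H(\xi)-\xi\cdot\Gamma(0))$. On the wedge,
\[
\nabla_\zeta\Theta=\Big(r\big(\Gamma_1(\theta)-\Gamma_1(0)\big),\ \frac rk\big(\Gamma_2(\theta)-\Gamma_2(0)\big)\Big)=O(1),
\]
because the two differences are $O(\theta^2)$ and $O(|\theta|)$.

It follows that $\|F(\cdot+v)-F\|^2\lesssim|v|$. By Plancherel's theorem, $\int|\check F(z)|^2|e^{iv\cdot z}-1|^2dz\lesssim|v|$. Averaging over $|v|\le2/D$ along each coordinate axis bounds the energy outside $[-D,D]^2$ by $O(1/D)$.
\end{proof}

For $j=0,\dots,k-1$ put $t_j=\pi j/k$, and let $P_j$ be the projection onto the frequencies $V_{t_j}\cup V_{t_j+\pi}$. These projections are orthogonal, and $y=\sum_jP_jy$. For each $j$, tile the plane by rectangles with sides $1/D$ along $\nu(t_j)$ and $k/D$ along $\nu'(t_j)$.

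The columns of $B$ are the functions $P_j\one_R/\|\one_R\|$, where $R$ runs over the tiles of direction $j$ within a sufficiently large distance $O(k^2)$ of the origin. There are $O(D^2n)$ columns, and $BB^T\preceq\sum_jP_j\preceq I$.

Call a tile of direction $j$ \emph{active} if it meets the box of Lemma~\ref{lem:local} for some leaf and some $t\in\{t_j,t_j+\pi\}$. There are $O(D^4k)$ active tiles, and each gives a column of $B$.

The two directional derivatives of $P_jy$ have norms at most $\|P_jy\|$ and $(2/k)\|P_jy\|$. By Poincar\'e's inequality, replacing $P_jy$ by its averages on the tiles loses energy $O(D^{-2}\|P_jy\|^2)$. By Lemmas~\ref{lem:reduce}, \ref{lem:phase} and~\ref{lem:local}, the energy of $P_jy$ on inactive tiles, summed over $j$, is $O(k/D+1)$. Thresholding loses at most $\eta^2$ on each active tile. Hence
\[
\|x\|^2\ge\|y\|^2-O(k/D+\eta^2D^4k).
\]
Since $\ip{y,Bx}=\|x\|^2$ and $\|B\|\le1$, we have $\|y-Bx\|^2\le\|y\|^2-\|x\|^2$. \qed

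\section{Sample Complexity}\label{app:samples}

Let $X$ be a random tensor with $\E\|X\|_F^2\le n^8$. By Chebyshev's inequality, the average of $N$ independent copies is within $\eta$ of $\E X$ in Frobenius norm, except with probability $n^8/(N\eta^2)$. By (M3), this applies to $y^{\otimes4}$, to $yy^T$, and to $\one\{|\ip{w,y}|\ge\tau\}ee^T$, since $\|e\|\le\|y\|$.

For the initial batch take $\eta=n^{-4}$ and $N=n^{18}$. We have $\|\Sigma\|_F\le n$, $q\ge1/n$ and $n\ge K^{40}$. So with probability at least $1-2n^{-2}$,
\[
\|\hC-C\|_F\le\eta+3\eta(2\|\Sigma\|_F+\eta)\le10n^{-3}\le q^2 .
\]

As long as its estimates are accurate, Algorithm~\ref{alg:grow} runs for at most
\[
T=(n/\tau^3+1)\lceil10\pi^{-1}\log(n/\tau)\rceil
\]
rounds, and we stop it after $T$ rounds in any case. In each round the gate and the coding rule are fixed before the samples are drawn. Take $\eta=\tau^3q$ and $N=\lceil Tn^{10}/\eta^2\rceil$. All rounds are then accurate with probability at least $1-n^{-2}$.

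\section{Neural Implementation}\label{app:neural}

This appendix is informal, and no theorem depends on it.

\paragraph{Forming a gate.}
When $k\le n^{2/3}$, which includes images, we have $\ell=1$. The projection $\Pi$ can then be omitted. Lemma~\ref{lem:centroid} holds with $\Pi=I$, and Lemma~\ref{lem:norm} follows directly from $\E\|h\|^2\le q^3\|\hC\|_F^2$. With keys $a,b,c$ and empirical averages, the gate is the normalization of
\[
h=\E\Big[\big(r_ar_br_c-\E[r_ar_b]\,r_c-\E[r_ar_c]\,r_b-\E[r_br_c]\,r_a\big)\,y\Big].
\]
This is a Hebbian average. The postsynaptic signal is the coincidence of three units, each of which has stored one input, with its linear part subtracted.

\paragraph{Learning and using an atom.}
Decoding is gradient descent on a quadratic energy over the units whose gates are open, as in the network of~\cite{OF}. The top eigenvector of $\Sigma_w$ can be learned by Oja's rule~\cite{Oja} on the residual, with plasticity switched on by the gate. A new unit is kept if its mean squared activity exceeds a fixed level, so candidates never need to be compared with one another.

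\end{document}
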